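# Exact Minimax Regret for Monotone Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction under logarithmic loss when the benchmark is the best non-increasing distribution on $k$ symbols. Earlier bounds leave the order of the minimax regret over $n$ rounds undetermined once $k$ exceeds $n^{1/3}$. We find its exact value for every $n$ and $k$. For $k\gg n^{1/3}$ and $\log k=o(n)$, it is asymptotic to $\frac32 n^{1/3}\log^{2/3}(k/n^{1/3})$, and the expected redundancy has the same order. In particular, the redundancy per symbol vanishes exactly when $\log k=o(n)$. The proof factors the maximized likelihood over the level sets of an isotonic fit. The same factorization gives sharp constants for online monotone density estimation and for online isotonic regression with logarithmic loss, together with polynomial-time forecasters that attain them.

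**Keywords:** sequential probability assignment, universal coding, shape constraints, normalized maximum likelihood

## 1 Introduction

In many prediction problems the ranking of the outcomes is known before their probabilities are. Words in a frequency-sorted vocabulary are a standard example. The alphabet may then be far larger than the sample, and the ranking may be the only structure that makes learning possible. We ask how much this structure is worth.

Let $\mathcal M_k$ be the set of distributions $p$ on $[k]=\{1,\dots,k\}$ with $p(1)\ge\dots\ge p(k)$. A forecaster observes $x_1,\dots,x_n$ one at a time and announces a distribution for each symbol before seeing it. Its announcements multiply to a joint distribution $q$ on $[k]^n$. The two usual measures of difficulty are

$$\text{Minimax Regret:}\qquad R(n,k)=\inf_q\ \max_{x\in[k]^n}\ \max_{p\in\mathcal M_k}\ \log\frac{\prod_t p(x_t)}{q(x)},\tag{i}$$

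$$\text{Minimax Redundancy:}\qquad \bar R(n,k)=\inf_q\ \sup_{p\in\mathcal M_k}\ \mathrm{KL}(p^{\otimes n}\,\|\,q).\tag{ii}$$

Quantity (i) concerns arbitrary sequences and quantity (ii) concerns independent samples. Always $\bar R\le R$.

Without the order constraint, the regret has an exact generating function, and its growth is known for all alphabet sizes (Szpankowski and Weinberger, 2012). Much less is known with the constraint. Shamir (2013) identified the behavior for $k=o(n^{1/3})$ and bounded the redundancy by $O(n^{1/3+\varepsilon})$ for $k=O(n)$. Acharya et al. (2014) showed that the redundancy per symbol vanishes if $\log k=o(n/\log n)$ and does not vanish if $\log k=\Omega(n)$. These results leave open both the order of (i) and (ii) for large alphabets and the threshold for learnability.

We settle both questions by computing (i) exactly. The obstacle is that each of the $k^n$ sequences has its own constrained maximum likelihood fit. On each level set of that fit, however, the fitted value is an ordinary mean. A rotation argument then removes the order constraint and leaves a sum that can be evaluated in closed form.

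**Table 1.** *Earlier bounds and new results. Here $L=\log(k/n^{1/3})$, and $\Lambda$ is defined in (7).*

| Problem | Earlier bound | This paper |
|---|---|---|
| Distributions, $n^{1/3}\ll k=O(n)$ | $\bar R=O(n^{1/3+\varepsilon})$ | $R\sim\frac32(L^2n)^{1/3}$ and $\bar R\asymp R$ |
| Distributions, larger $k$ | $\bar R=o(n)$ if $\log k=o(n/\log n)$ | $\bar R=o(n)$ iff $\log k=o(n)$ |
| Densities, pathwise regret | $O(\sqrt{n\log n})$ on regular sequences | $(\frac32+o(1))(\Lambda^2n)^{1/3}$, minimax over all sequences |
| Isotonic regression, logarithmic loss | $O(n^{1/3}\log^{2/3}n)$ | $\frac32(\pi^2n)^{1/3}+O(\log n)$, minimax |

**Contributions.**

- **Monotone distributions.** We give a closed form for $R(n,k)$ (Theorem 1) and its asymptotics in every regime of $k$ (Theorem 2). We determine the order of the redundancy for large alphabets and the threshold for learnability (Theorem 3).
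- **Computation.** The exactly minimax forecaster can be run in time polynomial in $n$ and $k$. At the cost of one additional nat, the time is polynomial in $n$ and $\log k$ (Proposition 2).
- **Densities and regression.** We obtain the sharp pathwise regret for bounded monotone densities (Theorem 4) and the exact value of online isotonic regression under logarithmic loss (Theorem 5).

## 2 Background and Related Works

Logarithms are natural, $0^0=1$, and $\mathbb N_0=\{0,1,\dots\}$. We write $|y|=\sum_i y_i$, and $[u^n]F$ for a coefficient of a power series. The horizon $n$ is known to the forecaster.

### 2.1 Normalized Maximum Likelihood

Let $M(x)$ be the largest likelihood that a class assigns to a sequence $x$. The distribution proportional to $M$ has regret $\log\sum_xM(x)$ on every sequence. Conversely, regret at most $r$ means $M\le e^rq$, which forces $\sum_xM(x)\le e^r$. Thus the minimax regret is the logarithm of the *Shtarkov sum* $\sum_xM(x)$ (Shtarkov, 1987). For densities, sums become integrals. Replacing $M$ by a majorant or a minorant gives an upper or a lower bound, respectively.

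For all distributions on $[k]$, the Shtarkov sum is

$$\frac{n!}{n^n}[u^n]B(u)^k,\qquad\text{where}\quad B(u)=\sum_{m\ge0}\frac{m^m}{m!}u^m.\tag{1}$$

See Szpankowski (1998) and Szpankowski and Weinberger (2012). We follow them in analyzing $B$ through the tree function.

### 2.2 Prediction under Order Constraints

The coding of monotone sources goes back to Elias (1975) and Ryabko (1979). Foster et al. (2002) studied sequences from such sources. The closest results to ours are those of Shamir (2013) and Acharya et al. (2014) described above. In batch estimation, Birgé (1987a,b) established cube-root rates for decreasing densities. We adapt his geometric partitions in the proofs of Theorem 3 and Proposition 2.

Hore et al. (2026) study online monotone density estimation. They prove an expected bound of order $n^{1/3}$ for well-specified independent data. Their pathwise bound has order $\sqrt{n\log n}$ and assumes regularity of the observed sequence.

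For monotone predictors under logarithmic loss, Cesa-Bianchi and Lugosi (2001) gave an early upper bound. Kotłowski et al. (2016) obtained $O(n^{1/3}\log^{2/3}n)$ by running exponential weights on a finite net.

### 2.3 Level Sets and Concave Majorants

Consider counts $y\in[0,\infty)^k$ in consecutive cells of widths $d_i>0$. All widths equal one unless stated otherwise. Let $\hat y_i$ be the slope, over cell $i$, of the least concave majorant of the points

$$(d_1+\dots+d_j,\ y_1+\dots+y_j),\qquad 0\le j\le k.$$

This is the non-increasing isotonic fit. The *mean* of a run of consecutive cells is its total count divided by its total width. A run is *flat* if none of its initial segments has a larger mean than the whole run.

**Lemma 1 (Level-set structure).**

*(a) The level sets of $\hat y$ form the unique partition of $[k]$ into flat runs with strictly decreasing means. On each run, $\hat y$ equals the mean.*

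*(b) If $\lambda\in[0,\infty)^k$ is non-increasing, then $\prod_i\lambda_i^{y_i}\le\prod_i\lambda_i^{d_i\hat y_i}$. The two products are equal for every $\lambda\ge 0$ that is constant on each level set.*

These facts are classical (Robertson et al., 1988), and Appendix A.1 recalls the proof. The averaging property in (a) is called empirical self-calibration by Bensimon et al. (2026, Proposition 1).

The rotation argument that we combine with Lemma 1 is due to Sparre Andersen (1954) and Spitzer (1956). Abramson and Pitman (2011) give a treatment that allows ties. There is also a Gaussian precedent for our formulas. Mourtada (2023) expresses Gaussian regret through intrinsic volumes, and Gao and Vitale (2001) computed those volumes for the simplex of bounded monotone sequences.

## 3 Forecasting Monotone Distributions

This section first computes the minimax regret and then constructs a forecaster that attains it.

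### 3.1 The Exact Minimax Regret

Let $y$ be the vector of symbol counts of $x\in[k]^n$. For $p\in\mathcal M_k$, Lemma 1 and Gibbs' inequality give

$$\prod_ip(i)^{y_i}\le\prod_ip(i)^{\hat y_i}\le\prod_i(\hat y_i/n)^{\hat y_i},$$

with equality at $p=\hat y/n$. Therefore

$$e^{R(n,k)}=\frac{n!}{n^n}\sum_{y\in\mathbb N_0^k,\ |y|=n}\ \prod_{i=1}^k\frac{\hat y_i^{\,\hat y_i}}{y_i!}.\tag{2}$$

Each factor is a function of a count times a function of a fitted value. The next proposition is a weighted form of the Sparre Andersen–Spitzer identity, and it evaluates every sum of this kind. It is proved in Appendix A.2.

**Proposition 1 (Level-set identity).** *Let $w:\mathbb N_0\to[0,\infty)$ and $\psi:[0,\infty)\to[0,\infty)$ be arbitrary, and set*

$$c(\ell,m)=\psi(m/\ell)^\ell\sum_{y\in\mathbb N_0^\ell,\ |y|=m}\ \prod_{i=1}^\ell w(y_i).$$

*Then, as formal power series,*

$$1+\sum_{k\ge1}\sum_{y\in\mathbb N_0^k}z^ku^{|y|}\prod_{i=1}^kw(y_i)\psi(\hat y_i)=\exp\Big(\sum_{\ell\ge1}\sum_{m\ge0}\frac{c(\ell,m)}{\ell}z^\ell u^m\Big).$$

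For the sum (2), the weight $c(\ell,m)$ turns out not to depend on $\ell$. This cancellation produces the closed form.

#### 3.1.1 Theoretical Results for the Regret and Redundancy

Define

$$G_k(\beta)=\prod_{j=1}^k\Big(1+\frac\beta j\Big)=\sum_{j=0}^kE_j\beta^j.$$

Our main result determines quantity (i). Its proof is in Appendix A.3.

**Theorem 1 (Exact minimax regret).** *For all $n,k\ge1$,*

$$e^{R(n,k)}=\frac{n!}{n^n}\,[u^n]\,\frac{B(u)\,(B(u)+1)\cdots(B(u)+k-1)}{k!}.\tag{3}$$

*Equivalently,*

$$e^{R(n,k)}=\sum_{r=1}^n\frac{r\,n!}{n^{r+1}(n-r)!}\sum_{j=1}^{\min(r,k)}\binom{r-1}{j-1}E_j.\tag{4}$$

Comparing with (1), the entire effect of the order constraint is to replace $B^k$ by $\binom{B+k-1}{k}$.

For example, take $n=2$ and $k=3$. The sequences $11,22,33$ have maximized likelihoods $1,\frac14,\frac19$. The sequences $12,13,23$ have $\frac14,\frac18,\frac19$, as do their reversals. The total is $\frac73$. Formula (4) gives $E_1+\frac12E_2=\frac{11}6+\frac12=\frac73$.

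To describe the growth of (3), put

$$\varphi(\beta)=\log\Big(1+\frac1\beta\Big)-\frac1{1+\beta},\qquad\Phi(n,k)=\inf_{\beta>0}\{n\varphi(\beta)+\log G_k(\beta)\}.$$

The next theorem and its corollary are proved in Appendix A.4.

**Theorem 2 (Asymptotics for every alphabet size).** *For all $n,k\ge1$,*

$$-3\log(2n)\le R(n,k)-\Phi(n,k)\le1+\tfrac12\log n.\tag{5}$$

*Let $n\to\infty$ and $k=k_n$, write $L=\log(k/n^{1/3})$, and let $c\in(0,\infty)$.*

*(a) If $k=o(n^{1/3})$, then $R=\frac k2\log\frac n{k^3}+(\frac32+o(1))k+O(\log n)$.*

*(b) If $k/n^{1/3}\to c$, then $R/n^{1/3}\to\frac3{2\gamma^2}+c\log(1+\gamma/c)$, where $\gamma>0$ solves $\gamma^3\log(1+c/\gamma)=1$.*

*(c) If $k/n^{1/3}\to\infty$ and $\log k=o(n)$, then $R\sim\frac32n^{1/3}L^{2/3}$.*

*(d) If $(\log k)/n\to c$, then $R/n\to\varphi(\gamma)+c\gamma$, where $\gamma>0$ solves $c\gamma(1+\gamma)^2=1$.*

*(e) If $(\log k)/n\to\infty$, then $R=n\log\frac{\log k}n+o(n)$.*

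The leading term in (a) agrees with Shamir (2013). The method also covers distributions with several modes.

**Corollary 1 (Piecewise monotone distributions).** *Fix $\nu\ge1$ and a list of $\nu$ directions of monotonicity. Consider the distributions for which $[k]$ can be cut into $\nu$ consecutive, possibly empty, intervals on which they are monotone in these directions. In regime (c), their minimax regret is asymptotic to $\frac32n^{1/3}(\nu L)^{2/3}$. Unimodal distributions are a case with $\nu=2$.*

We turn to quantity (ii). The following result is proved in Appendix A.5.

**Theorem 3 (Redundancy and the threshold for learnability).** *There is an absolute constant $c_0>0$ such that, whenever $1\le L=\log(k/n^{1/3})\le n$,*

$$c_0\,n^{1/3}L^{2/3}\le\bar R(n,k)\le R(n,k)\le6\,n^{1/3}L^{2/3}.$$

*For any sequence $k_n$, the conditions $R(n,k_n)=o(n)$, $\bar R(n,k_n)=o(n)$ and $\log k_n=o(n)$ are equivalent.*

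**Remark (unknown alphabet).** Mix the minimax forecasters for $k=2^j$, $j\ge1$, with weights $1/(j(j+1))$. On any sequence bounded by $2^j$, the regret against all non-increasing distributions on the positive integers is at most $R(n,2^j)+\log(j(j+1))$. This holds because restricting a competitor to $[2^j]$ and renormalizing can only increase its likelihood.

### 3.2 The Level-Set Forecaster

The minimax forecast is a ratio of sums over all completions of the observed sequence. Given $K$ cells, observed counts $y^0$ and weights $w_i$, these sums have the form

$$Z_s(y^0)=\sum_{m\in\mathbb N_0^K,\ |m|=s}\ \prod_{i=1}^Kw_i(m_i)\,\psi\big((\widehat{y^0+m})_i\big)^{d_i},\qquad0\le s\le n.\tag{6}$$

Algorithm 1 computes them by summing over possible level sets, without fitting any individual completion.

**Algorithm 1: Completion sums**

1. Create a node $(i,s)$ for each $0\le i\le K$ and $0\le s\le n$.
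2. For $i<j$ and $s\le s'$, create an edge $(i,s)\to(j,s')$. Its width is $D=d_{i+1}+\dots+d_j$, and its slope is $v=(y^0_{i+1}+\dots+y^0_j+s'-s)/D$.
3. Give this edge the weight $\psi(v)^D\sum\prod_{h=i+1}^jw_h(m_h)$. The sum is over $(m_{i+1},\dots,m_j)$ with total $s'-s$ for which $y^0+m$ is flat on these cells.
4. Give node $(0,0)$ the value one and all other nodes the value zero.
5. Process the distinct slopes in decreasing order. For each edge with the current slope, add its weight times the value of its tail to the value of its head. Use the tail values from before this slope was processed.
6. Return the values at $(K,0),\dots,(K,n)$.

#### 3.2.1 Theoretical Results for the Level-Set Forecaster

We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost. The next result is proved in Appendix A.6.

**Proposition 2 (Polynomial-time forecasting).** *Algorithm 1 computes (6) in $O(K^3n^4)$ operations. For $\mathcal M_k$, regret exactly $R(n,k)$ is attainable in time polynomial in $n$ and $k$. Regret at most $R(n,k)+1$ is attainable in time polynomial in $n$ and $\log k$, with forecasts represented as step functions.*

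## 4 From Distributions to Densities and Regression

Other choices of $w$ and $\psi$ in Proposition 1 solve two further problems. In both, the regret has the form found in Theorem 2(c), with a constant in place of $L$.

### 4.1 Online Monotone Density Estimation

Fix $0\le a<1<b<\infty$. Let $\mathcal F_{a,b}$ be the class of non-increasing probability densities on $[0,1]$ with values in $[a,b]$. The forecaster announces a density in each round, and the observations are arbitrary points of $[0,1]$. Define

$$\Lambda=\min_{-\frac1{b-1}<\theta<\frac1{1-a}}\ \int_a^b\frac{dv}{\sqrt{v\,(1+\theta(v-1))}}.\tag{7}$$

Taking $\theta=0$ shows that $\Lambda\le2(\sqrt b-\sqrt a)$. Appendix A.7 shows that the minimum is attained and proves the following theorem.

**Theorem 4 (Sharp pathwise regret for monotone densities).** *The minimax regret against $\mathcal F_{a,b}$ is $(\frac32+o(1))(\Lambda^2n)^{1/3}$. This asymptotic value is attained by a polynomial-time forecaster whose predictive densities are all non-increasing.*

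**Remark (calibrating $p$-values).** A non-increasing density converts a $p$-value into an $e$-value, which is the application in Hore et al. (2026). Theorem 4 therefore gives a valid adaptive calibrator. On every sequence, its log-wealth at time $n$ is at least that of the best calibrator in $\mathcal F_{a,b}$ minus $(\frac32+o(1))(\Lambda^2n)^{1/3}$. The constant cannot be improved.

### 4.2 Online Isotonic Regression with Logarithmic Loss

In the game of Kotłowski et al. (2016), there are $n$ ordered positions. In each round the adversary selects an unlabeled position, the forecaster predicts $p\in[0,1]$, and the adversary reveals a label $y\in[0,1]$. The loss is $-y\log p-(1-y)\log(1-p)$. Regret is measured against the best non-decreasing vector in $[0,1]^n$. Let

$$C_\ell=\sum_{m=0}^\ell\binom\ell m\Big(\frac m\ell\Big)^m\Big(1-\frac m\ell\Big)^{\ell-m}$$

be the Shtarkov sum for constant predictions. The proof of the next theorem is in Appendix A.8.

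**Theorem 5 (Exact value of the isotonic game).** *The minimax regret is $\log S_n$, where*

$$S_0=1,\qquad S_n=\frac1n\sum_{\ell=1}^nC_\ell\,S_{n-\ell}.$$

*It is attained in polynomial time, and $\log S_n=\frac32(\pi^2n)^{1/3}+O(\log n)$ as $n\to\infty$.*

## 5 Conclusion

We computed the minimax regret of monotone distributions for every horizon and alphabet size. This determines the order of their redundancy on large alphabets and the exact threshold for learnability. The same level-set calculation gives sharp results for monotone densities and for isotonic regression with logarithmic loss.

Several questions remain. We obtain the order of the expected redundancy but not its leading constant. Our forecasters use the horizon, and their running times are polynomials of high degree. The rotation argument also needs a total order, so exact results for partial orders would require a different method.

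---

# Supplementary Materials

## A. Proofs

We use two standard facts. First, the numbers $\kappa_m=m^me^{-m}/m!$ decrease in $m$. They satisfy $\kappa_m\sim(2\pi m)^{-1/2}$ and $\kappa_m\le(1+m)^{-1/2}$, and $e\le\kappa_n^{-1}\le e\sqrt n$ for $n\ge1$.

Second, let $T(u)$ be the tree function, the power series solving $T=ue^T$. It satisfies $T(\tau e^{-\tau})=\tau$ for $0<\tau<1$. For any power series $F$ and $n\ge1$, Lagrange inversion gives

$$[u^n]F(T(u))=\frac1n[\tau^{n-1}]F'(\tau)e^{n\tau}=[\tau^n](1-\tau)F(\tau)e^{n\tau}.\tag{8}$$

In particular, $B=1/(1-T)$. See Flajolet and Sedgewick (2009).

### A.1 Proof of Lemma 1

The vertices of the least concave majorant are among the partial-sum points, and the remaining points lie on or below it. Its maximal linear pieces therefore give flat runs with strictly decreasing means.

Conversely, take any partition into such runs. The polygon through its cut points is concave, lies above all the partial-sum points, and has its vertices among them. It is thus the least concave majorant. This proves (a).

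For (b), let $\Delta_i=\sum_{j\le i}(d_j\hat y_j-y_j)$. Then $\Delta_i\ge0$ and $\Delta_0=\Delta_k=0$. For positive non-increasing $\lambda$,

$$\sum_i(d_i\hat y_i-y_i)\log\lambda_i=\sum_{i<k}\Delta_i(\log\lambda_i-\log\lambda_{i+1})\ge0.$$

Continuity extends the inequality between the products to $\lambda\ge0$. The equality statement holds because $y_i$ and $d_i\hat y_i$ have the same sum over each level set. ∎

### A.2 Proof of Proposition 1

View a vector of counts as a word. Give a word $y$ of length $\ell$ and mean $v$ the weight

$$\omega(y)=z^\ell u^{|y|}\psi(v)^\ell\prod_iw(y_i).$$

This weight is invariant under rotation. It is also multiplicative under concatenation of words with the same mean.

Let $F_v$ be one plus the total weight of the nonempty flat words with mean $v$. By Lemma 1(a), a word corresponds uniquely to a choice of one flat word for each of finitely many distinct means. The left side of the identity is therefore $\prod_vF_v$, over rational $v\ge0$. Only finitely many factors contribute to each coefficient.

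Call a flat word of mean $v$ *primitive* if every nonempty proper prefix has mean less than $v$. Cutting a flat word wherever its prefix mean equals $v$ factors it uniquely into primitive words. If $P_v$ is the total weight of the primitive words, then $F_v=(1-P_v)^{-1}$. Hence

$$\log F_v=\sum_{r\ge1}\frac{P_v^r}r=\sum_{y\text{ flat, mean }v}\frac{\omega(y)}{r(y)},\tag{9}$$

where $r(y)$ is the number of primitive factors.

Now let $y$ be any word of length $\ell$ and mean $v$. Put $\sigma_j=\sum_{i\le j}(y_i-v)$ for $0\le j<\ell$. The rotation starting at position $j+1$ is flat exactly when $\sigma_j$ is maximal. Define $r(y)\ge1$ to be the number of maximizing indices. This number is rotation invariant, and for flat words it agrees with the previous definition.

Each rotation permutes the words of length $\ell$ and mean $v$. Summing over these words,

$$\sum_y\omega(y)=\sum_{j=0}^{\ell-1}\sum_y\frac{\omega(y)}{r(y)}\mathbf 1\{\text{rotation }j\text{ of }y\text{ is flat}\}=\ell\sum_{y\text{ flat}}\frac{\omega(y)}{r(y)}.$$

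Substituting into (9) and summing over $v$ gives $\sum_v\log F_v=\sum_{\ell,m}c(\ell,m)z^\ell u^m/\ell$. ∎

### A.3 Proof of Theorem 1

Apply Proposition 1 with $w(y)=1/y!$ and $\psi(v)=v^v$. By the multinomial theorem,

$$c(\ell,m)=\Big(\frac m\ell\Big)^m\frac{\ell^m}{m!}=\frac{m^m}{m!}.$$

The generating function is therefore

$$\exp\Big(B(u)\sum_{\ell\ge1}\frac{z^\ell}\ell\Big)=(1-z)^{-B(u)}.$$

Its coefficient of $z^k$ is $B(B+1)\cdots(B+k-1)/k!=G_k(B-1)$. Together with (2), this proves (3).

Since $B-1=T/(1-T)$, we have $G_k(B-1)=F(T)$ with $F(\tau)=G_k(\tau/(1-\tau))=\sum_rf_r\tau^r$. The coefficients are

$$f_0=1,\qquad f_r=\sum_{j\ge1}E_j\binom{r-1}{j-1}\quad(r\ge1).\tag{10}$$

By (8),

$$[u^n]F(T)=\sum_{r=1}^n\frac rnf_ra_r,\qquad\text{where}\quad a_r=\frac{n^{n-r}}{(n-r)!}.\tag{11}$$

Multiplying by $n!/n^n$ gives (4). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Lemma 2 (Coefficient bound).** *Let $G(\beta)=\prod_j(1+\alpha_j\beta)$ be a finite product with $\alpha_j>0$ and $\alpha_1=1$. Put*

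$$S=\frac{n!}{n^n}[u^n]G(B(u)-1),\qquad\Phi_G=\inf_{\beta>0}\{n\varphi(\beta)+\log G(\beta)\}.$$

*Then $-3\log(2n)\le\log S-\Phi_G\le1+\frac12\log n$.*

*Proof.* Let $E_j$ now denote the coefficients of $G$, and let $F(\tau)=G(\tau/(1-\tau))$. Then (10) and (11) still hold. Write $\chi(\tau)=\tau-1-\log\tau$. The substitution $\tau=\beta/(1+\beta)$ gives

$$e^{\Phi_G}=\inf_{0<\tau<1}e^{n\chi(\tau)}F(\tau).$$

*Upper bound.* The series $F(T(u))$ has nonnegative coefficients. Evaluating it at $u=\tau e^{-\tau}$ yields $S\le\kappa_n^{-1}e^{n\chi(\tau)}F(\tau)$. Now use $\kappa_n^{-1}\le e\sqrt n$.

*Log-concavity of $(f_r)$.* All $f_r$ are positive. By (10), $f_r=[\beta^r]G(\beta)(1+\beta)^{r-1}$ for $r\ge1$. Fix $r\ge2$, and let $c_i$ be the coefficients of the real-rooted polynomial $G(\beta)(1+\beta)^{r-2}$. Then

$$f_{r-1}=c_{r-1},\qquad f_r=c_r+c_{r-1},\qquad f_{r+1}=c_{r+1}+2c_r+c_{r-1}.$$

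By Newton's inequalities,

$$f_r^2-f_{r-1}f_{r+1}=c_r^2-c_{r-1}c_{r+1}\ge0.$$

For $r=1$, we have $f_1^2-f_0f_2=\frac12(E_1^2-2E_1+\sum_j\alpha_j^2)\ge\frac12(E_1-1)^2$.

*Lower bound.* Let $r\in[n]$ maximize $f_ra_r$, and set

$$\tau=\min\Big\{\frac{n-r+1}n,\ \frac{f_r}{f_{r+1}}\Big\}\in(0,1].$$

Note that $a_{s+1}/a_s=(n-s)/n$. Maximality gives $f_r/f_{r+1}\ge(n-r)/n$ for $r<n$, and this is trivial for $r=n$. It also gives $f_{r-1}/f_r\le(n-r+1)/n$ for $r>1$, and for $r=1$ this follows from $f_1\ge1$. Combining these with log-concavity,

$$n-r\le n\tau\le n-r+1,\qquad\frac{f_{r-1}}{f_r}\le\tau\le\frac{f_r}{f_{r+1}}.$$

The first pair of inequalities makes $n-r$ a mode of the Poisson law with mean $n\tau$. By Markov's inequality, this law puts mass at least $\frac12$ on $\{0,\dots,2n-1\}$. Hence $e^{-n\tau}\tau^{n-r}a_r\ge1/(4n)$. Keeping one term of (11), we get

$$S\ge\frac{\kappa_n^{-1}}{4n^2}\,e^{n\chi(\tau)}f_r\tau^r.$$

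The second pair of inequalities and log-concavity give $f_s\tau^s\le f_r\tau^r$ for all $s\ge0$. For $\tau'=n\tau/(n+1)<1$, we thus have $F(\tau')\le(n+1)f_r\tau^r$. Also $n\chi(\tau')\le n\chi(\tau)+1$. Since $\kappa_n^{-1}\ge e$,

$$S\ge\frac{e^{n\chi(\tau')}F(\tau')}{4n^2(n+1)}\ge\frac{e^{\Phi_G}}{8n^3}.\qquad∎$$

*Proof of Theorem 2.* Theorem 1 and Lemma 2 give (5). It remains to estimate $\Phi$. The calculation below does not require $n$ to be an integer.

Put $h(\beta)=\sum_{j\le k}(\beta+j)^{-1}$. Since $\varphi'(\beta)=-1/(\beta(1+\beta)^2)$, the minimizer $\beta_*$ solves

$$\beta(1+\beta)^2h(\beta)=n.\tag{12}$$

The left side increases from zero to infinity and is at least $\beta^2$. Thus $\beta_*$ is unique and $\beta_*\le\sqrt n$. Define

$$I(\beta)=\int_0^k\log\Big(1+\frac\beta s\Big)ds=k\log\Big(1+\frac\beta k\Big)+\beta\log\Big(1+\frac k\beta\Big).$$

Comparing sums with integrals gives

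$$I(\beta)-1-\log(1+\beta)\le\log G_k(\beta)\le I(\beta),\tag{13}$$

$$\log\Big(1+\frac k{1+\beta}\Big)\le h(\beta)\le\min\Big\{\log\Big(1+\frac k\beta\Big),\ 1+\log k\Big\}.$$

The expansion $\varphi(\beta)=\sum_{j\ge2}j^{-1}(1+\beta)^{-j}$ gives

$$\frac1{2(1+\beta)^2}\le\varphi(\beta)\le\frac1{2\beta^2}.\tag{14}$$

By (5) and (13), $R=n\varphi(\beta_*)+I(\beta_*)+O(\log n)$.

For each regime, the table below lists a value $\beta_0$ and an asymptotic equivalent of $h(\eta\beta_0)$ for fixed $\eta>0$. These show that the left side of (12) at $\eta\beta_0$ is eventually below $n$ if $\eta<1$ and above $n$ if $\eta>1$. Hence $\beta_*\sim\beta_0$, which gives the last two columns.

| | $\beta_0$ | $h(\eta\beta_0)\sim$ | $n\varphi(\beta_*)$ | $I(\beta_*)$ |
|---|---|---|---|---|
| (a) | $\sqrt{n/k}$ | $k/(\eta\beta_0)$ | $\sim k/2$ | $\frac k2\log\frac n{k^3}+k+o(k)$ |
| (b) | $\gamma n^{1/3}$ | $\log(1+\frac c{\eta\gamma})$ | $\sim n^{1/3}/(2\gamma^2)$ | $\sim n^{1/3}(\gamma^{-2}+c\log(1+\frac\gamma c))$ |
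| (c) | $(n/L)^{1/3}$ | $L$ | $\sim\beta_0L/2$ | $\sim\beta_0L$ |
| (d) | $\gamma$ | $cn$ | $\sim n\varphi(\gamma)$ | $\sim c\gamma n$ |
| (e) | $n/\log k$ | $\log k$ | $n\log\frac{\log k}n-n+o(n)$ | $\sim n$ |

Row (c) uses $\beta_0\to\infty$ and $\log(k/\beta_0)=L+\frac13\log L\sim L$. Adding the last two columns proves the theorem. ∎

*Proof of Corollary 1.* First fix the intervals, with lengths $k_1,\dots,k_\nu$. Formula (2) holds with $\hat y$ fitted separately on each interval. The generating functions in $u$ then multiply, so Lemma 2 applies with $G=\prod_iG_{k_i}$.

On $(0,\infty)$, this product is at most $G_k^\nu$ for every choice of intervals. It is at least $G_{\lfloor k/\nu\rfloor}^\nu$ for a balanced choice. There are at most $(k+1)^\nu$ choices, and the Shtarkov sum of a union lies between the maximum and the sum of the individual Shtarkov sums. The regret therefore lies between

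$$\nu\,\Phi(n/\nu,\lfloor k/\nu\rfloor)-O(\log n)\qquad\text{and}\qquad\nu\,\Phi(n/\nu,k)+O(\log n+\log k).$$

In regime (c), $\log k=o(n^{1/3}L^{2/3})$. Both expressions are thus asymptotic to $\frac32n^{1/3}(\nu L)^{2/3}$. ∎

### A.5 Proof of Theorem 3

Write $N=n^{1/3}L^{2/3}$.

*Upper bound.* Take $\beta=(n/L)^{1/3}$, so that $\beta L=N$. By (14), $n\varphi(\beta)\le N/2$. By (13),

$$\log G_k(\beta)\le\beta+\beta\log(1+e^LL^{1/3})\le4N.$$

Also $1+\frac12\log n\le\frac32n^{1/3}\le\frac32N$. Hence (5) gives $R\le6N$.

*Lower bound.* If $N<4$, use $\bar R(n,k)\ge\bar R(1,2)>0$. Otherwise set

$$J=\lfloor N/4\rfloor\ge N/8,\qquad\varepsilon=\tfrac14(L/n)^{1/3}\le\tfrac14,\qquad\rho=\frac{1+\varepsilon}{1-\varepsilon}\le e^{3\varepsilon}.$$

Form consecutive blocks $j=0,\dots,J-1$, where block $j$ has two halves of $\lceil\rho^j\rceil$ symbols each. Their total length is at most $4J\rho^J\le Ne^{3L/16}\le n^{1/3}e^L=k$.

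For $\sigma\in\{0,1\}^J$, give each symbol in the first half of block $j$ the weight $\rho^{-j}(1+\sigma_j\varepsilon)$. Give each symbol in the second half the weight $\rho^{-j}(1-\sigma_j\varepsilon)$, and give all remaining symbols weight zero. By the choice of $\rho$, normalizing yields a distribution $p_\sigma\in\mathcal M_k$.

Each block has total weight in $[2,4]$, independent of $\sigma$. Its probability $P_j$ is therefore at least $1/(2J)$, and so $nP_j\varepsilon^2\ge1/8$.

Draw $\sigma$ uniformly and $X\sim p_\sigma^{\otimes n}$. For each observation, record whether it lies in the first half of block $j$, in the second half, or elsewhere. The law of this record depends on $\sigma$ only through $\sigma_j$. The Hellinger affinity between its two possible laws is

$$\Big(1-P_j+P_j\frac{\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon}}2\Big)^n\le e^{-nP_j\varepsilon^2/8}\le e^{-1/64}.$$

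Their total variation distance is thus at least $\delta=1-e^{-1/64}$. By Pinsker's inequality and data processing, the mutual information satisfies $\mathrm I(\sigma_j;X)\ge\delta^2/2$.

For every $q$, the average of $\mathrm{KL}(p_\sigma^{\otimes n}\|q)$ is at least $\mathrm I(\sigma;X)$. Since the $\sigma_j$ are independent,

$$\bar R(n,k)\ge\mathrm I(\sigma;X)\ge\sum_j\mathrm I(\sigma_j;X)\ge\delta^2N/16.$$

*Threshold.* Both $R$ and $\bar R$ are non-decreasing in $k$. If $\log k_n=o(n)$, the upper bound at $\max(k_n,n)$ gives $R=o(n)$. Otherwise $\log k_n\ge cn$ along a subsequence, for some $c\in(0,1]$. The lower bound at $\lfloor e^{cn}\rfloor$ then gives $\bar R=\Omega(n)$ along that subsequence. ∎

### A.6 Proof of Proposition 2

By Lemma 1(a), a completion $m$ corresponds uniquely to a path from $(0,0)$ to $(K,|m|)$ with strictly decreasing slopes, together with a flat filling of each edge. Its term in (6) factors over the edges. Thus $Z_s$ is the total weight of such paths ending at $(K,s)$.

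By induction, after slope $v$ is processed, each node holds the total weight of the paths to it whose slopes decrease strictly and are at least $v$. The algorithm is therefore correct.

There are $O(K^2n^2)$ edges. For a given edge, flatness is an upper bound on each partial sum of $m$. A forward recursion over cells and partial sums computes the edge weight in $O(Kn^2)$ operations. This cost dominates sorting and the updates.

*Exact forecaster.* Take $K=k$, $w_i(m)=1/m!$ and $\psi(v)=v^v$. Let $y^0$ be the counts before round $t$, and let $\mathbf e_i$ be the $i$th unit vector. The sum of $M$ over the completions with $x_t=i$ is

$$(n-t)!\,n^{-n}Z_{n-t}(y^0+\mathbf e_i).$$

Normalizing over $i$ gives the minimax forecast.

*Large alphabets.* Cut $[k]$ into bins, where a bin starting at $x$ has length $\lceil x/n\rceil$ and the last bin is truncated. There are $K\le1+2n\log k$ bins.

For $p\in\mathcal M_k$, let $p^+\ge p$ be the step function equal on each bin to the value of $p$ at its first symbol. If $p$ is uniform on $[r]$, the bin containing $r$ ends at or before $r(1+1/n)$. Hence $p^+$ has mass at most $1+1/n$. Every $p\in\mathcal M_k$ is a mixture of such uniform distributions and $p\mapsto p^+$ is linear, so the same bound holds in general.

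Consequently, the best monotone distribution that is constant on bins has log-likelihood within $n\log(1+1/n)\le1$ of the best member of $\mathcal M_k$. This subclass has minimax regret at most $R(n,k)$.

Let $d_i$ be the bin lengths. By Lemma 1(b), the maximized likelihood of the subclass is $n^{-n}\prod_i\hat y_i^{\,d_i\hat y_i}$. Its minimax forecasts are computed as above, with $w_i(m)=d_i^m/m!$ and with normalization over symbols. ∎

### A.7 Proof of Theorem 4

*The constant.* Write $g(v)=1+\theta(v-1)$. The range of $\theta$ in (7) is the set where $g>0$ on $[a,b]$. The integral in (7) is convex in $\theta$, with derivative

$$-\frac12\int_a^b(v-1)v^{-1/2}g(v)^{-3/2}\,dv.$$

This tends to $-\infty$ at the left end of the range and to $+\infty$ at the right end. An interior minimizer therefore exists, and we fix it from now on. The derivative vanishes there. Writing $g^{-1/2}=g\cdot g^{-3/2}$ in (7), we obtain

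$$\int_a^bv^{-1/2}g^{-3/2}\,dv=\int_a^bv^{1/2}g^{-3/2}\,dv=\Lambda.\tag{15}$$

*Sums over one level set.* Let $\mathcal C=\{(\ell,m)\in\mathbb N_0^2:\ell\ge1,\ a\ell\le m\le b\ell\}$. For $\delta>0$, put $z_\delta=e^{-\delta(1-\theta)}$ and $u_\delta=e^{-\delta\theta}$, so that $z_\delta^\ell u_\delta^m=e^{-\delta\ell g(m/\ell)}$. For $i,j\in\mathbb N_0$, define

$$A_{ij}(\delta)=\sum_{(\ell,m)\in\mathcal C}\ell^im^j\,\frac{\kappa_m}\ell\,z_\delta^\ell u_\delta^m.$$

With $r=i+j+\frac12$, this can be rewritten as

$$\delta^rA_{ij}(\delta)=\delta\sum_{\ell\ge1}(\delta\ell)^{r-1}Q_\ell(\delta\ell),\qquad Q_\ell(s)=\ell^{-1/2}\sum_{a\ell\le m\le b\ell}\kappa_m\Big(\frac m\ell\Big)^je^{-sg(m/\ell)}.$$

The estimates on $\kappa_m$ give $Q_\ell(s)\le Ce^{-s\min g}$, with $C$ independent of $\ell$. They also give the Riemann-sum limit

$$Q_\ell(s)\to\int_a^b(2\pi v)^{-1/2}v^je^{-sg(v)}\,dv,$$

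locally uniformly in $s$. View the outer sum as an integral in $s$, with $\ell=\lceil s/\delta\rceil$. Dominated convergence yields, as $\delta\to0$,

$$\delta^rA_{ij}(\delta)\to\frac{\Gamma(r)}{\sqrt{2\pi}}\int_a^bv^{j-1/2}g(v)^{-r}\,dv.$$

Fix $\rho\in(0,1]$ and take $\delta=\frac12(\Lambda/(\rho n))^{2/3}$. Using (7) and (15), we get

$$A_{00}+\delta\rho n\sim\tfrac32(\Lambda^2\rho n)^{1/3},\qquad A_{10}\sim A_{01}\sim\rho n,\qquad A_{20}+A_{02}=O(n^{5/3}).\tag{16}$$

*Upper bound.* Divide $[0,1]$ into $n$ equal cells, closed on the left, and let $y$ be the cell counts of $x\in[0,1]^n$. The sequences with counts $y$ have volume $n!/(n^n\prod_iy_i!)$.

For $f\in\mathcal F_{a,b}$, put $\lambda_i=f((i-1)/n)$. Then $f\le\lambda_i$ on cell $i$, and $\sum_i\lambda_i\le n+b$. Consequently,

$$\prod_tf(x_t)\le\overline M(x):=e^{n+b}\max_\lambda\prod_i\lambda_i^{y_i}e^{-\lambda_i},$$

where the maximum is over non-increasing $\lambda\in[a,b]^n$. By Lemma 1(b), this maximum equals $\prod_i\psi(\hat y_i)$ with $\psi(v)=\max_{\lambda\in[a,b]}\lambda^ve^{-\lambda}$. It is attained by clipping $\hat y$ to $[a,b]$.

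Proposition 1 with $w(y)=1/y!$ now gives

$$\int\overline M=\frac{e^b}{\kappa_n}[z^nu^n]\exp\Big(\sum_{\ell,m}\frac{c(\ell,m)}\ell z^\ell u^m\Big),\qquad c(\ell,m)=\max_{\lambda\in[a,b]}\frac{(\ell\lambda)^me^{-\ell\lambda}}{m!}.$$

On $\mathcal C$ we have $c(\ell,m)=\kappa_m$. Outside $\mathcal C$, the maximum occurs at $a$ or $b$. At $(z_\delta,u_\delta)$, the terms outside $\mathcal C$ therefore sum to at most

$$\sum_{\lambda\in\{a,b\}}\sum_{\ell\ge1}\frac{z_\delta^\ell e^{\ell\lambda(u_\delta-1)}}\ell=\sum_{\lambda\in\{a,b\}}\sum_{\ell\ge1}\frac{e^{-\ell(\delta g(\lambda)+O(\delta^2))}}\ell=O(\log(1/\delta)).$$

All coefficients are nonnegative, and $z_\delta^nu_\delta^n=e^{-\delta n}$. By (16) with $\rho=1$,

$$\log\int\overline M\le\delta n+A_{00}+O(\log n)=(\tfrac32+o(1))(\Lambda^2n)^{1/3}.$$

The forecaster with joint density proportional to $\overline M$ has at most this regret. Algorithm 1 computes its conditional densities as in Appendix A.6. Moreover, $\overline M$ is a maximum of functions that are non-increasing in each $x_t$. Integrating out future observations preserves this property, so every forecast is non-increasing.

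*Lower bound.* If $\hat y\in[a,b]^n$, the histogram with heights $\hat y_i$ belongs to $\mathcal F_{a,b}$ and has likelihood $e^n\prod_i\psi(\hat y_i)$. Apply Proposition 1 with $\psi$ replaced by zero outside $[a,b]$. The minimax regret is then at least $\log(D(n,n)/\kappa_n)$, where

$$\sum_{i,j}D(i,j)z^iu^j=\exp\Big(\sum_{(\ell,m)\in\mathcal C}\frac{\kappa_m}\ell z^\ell u^m\Big).$$

Differentiating in $z$ gives

$$nD(n,n)=\sum_{(\ell,m)\in\mathcal C,\ \ell,m\le n}\kappa_mD(n-\ell,n-m).\tag{17}$$

Fix $\rho<1$ and take $\delta$ as in (16). Let $(U,V)$ have the compound Poisson law

$$\mathbb P(U=i,V=j)=D(i,j)\,z_\delta^iu_\delta^j\,e^{-A_{00}}.$$

Its coordinates have means $A_{10},A_{01}$ and variances $A_{20},A_{02}$. By (16) and Chebyshev's inequality, there are sets $\mathcal B_n$ of probability tending to one on which $i=\rho n+o(n)$ and $j=\rho n+o(n)$ uniformly.

Since $a<1<b$, every $(i,j)\in\mathcal B_n$ satisfies $(n-i,n-j)\in\mathcal C$ for large $n$. Also $\kappa_{n-j}\ge\kappa_n$. Keeping only these terms in (17),

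$$\frac{D(n,n)}{\kappa_n}\ge\frac1n\sum_{(i,j)\in\mathcal B_n}D(i,j)=\exp\big(A_{00}+\delta\rho n+o(n^{1/3})\big).$$

The regret is thus at least $(\frac32-o(1))(\Lambda^2\rho n)^{1/3}$. Letting $\rho\uparrow1$ completes the proof. ∎

### A.8 Proof of Theorem 5

Reverse the positions, so that competitors are non-increasing. For $y\in[0,1]^n$, let $M(y)$ be the maximum of $\prod_if_i^{y_i}(1-f_i)^{1-y_i}$ over competitors $f$.

Apply Lemma 1(b) with $\lambda_i=f_i/(1-f_i)$, and use continuity for boundary values of $f$. This bounds each likelihood by $\prod_i\psi(\hat y_i)$, where $\psi(v)=v^v(1-v)^{1-v}$ on $[0,1]$ and $\psi=0$ elsewhere. The choice $f=\hat y$ attains the bound, so $M(y)=\prod_i\psi(\hat y_i)$.

Put $S_n=\sum_{y\in\{0,1\}^n}M(y)$. Use Proposition 1 with $w=\mathbf 1_{\{0,1\}}$ and set $u=1$ to obtain

$$\sum_{n\ge0}S_nz^n=\exp\Big(\sum_{\ell\ge1}\frac{C_\ell}\ell z^\ell\Big).\tag{18}$$

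Differentiation gives the stated recurrence.

*Value of the game.* Binary labels in a fixed order force regret at least $\log S_n$, by Shtarkov's argument.

For the upper bound, let $V$ be the sum of $M$ over all binary completions of the labels revealed so far. Let $V_y$ be the corresponding sum after the requested position receives label $y$. Then $V=V_0+V_1$, and the forecaster predicts $p=V_1/V$.

For each completion, $M$ is log-convex in the new label. Hölder's inequality therefore gives

$$V_y\le V_0^{1-y}V_1^y=V\,p^y(1-p)^{1-y}.$$

The loss in this round is at most $\log V-\log V_y$. Summing over rounds shows that the regret is at most $\log S_n$.

Each of $V_0$ and $V_1$ has the form $\sum_sZ_s$ in (6), with $w_i=\mathbf 1_{\{0\}}$ at labeled positions and $w_i=\mathbf 1_{\{0,1\}}$ elsewhere. The strategy thus runs in polynomial time.

*Asymptotics.* By (1) and (8),

$$C_\ell=\frac{\ell!}{\ell^\ell}[\tau^\ell]\frac{e^{\ell\tau}}{1-\tau}=\sum_{r=0}^\ell\frac{\ell!}{(\ell-r)!\,\ell^r}=\ell\int_0^\infty e^{-\ell\sigma(v)^2/2}\,dv,$$

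where $\sigma(v)=\sqrt{2(v-\log(1+v))}$. We have $\sigma\le v$ and $dv/d\sigma=\sigma(1+v)/v\le1+\sigma$. Hence

$$\sqrt{\pi\ell/2}\le C_\ell\le\sqrt{\pi\ell/2}+1.$$

Evaluate (18) at $z=e^{-\delta}$ with $\delta=\frac12(\pi/n)^{2/3}$. This gives

$$\log S_n\le n\delta+\frac\pi{\sqrt{2\delta}}+\log\Big(1+\frac1\delta\Big)\le\tfrac32(\pi^2n)^{1/3}+\log(n+1).$$

For the lower bound, put $\alpha=\pi/\sqrt2$. Since $[z^\ell](1-z)^{-1/2}\le(\pi\ell)^{-1/2}$ for $\ell\ge1$, the series (18) dominates $\exp(\alpha(1-z)^{-1/2}-\alpha)$ coefficient by coefficient. Keep the term of order $2j$ in the expansion of $\exp(\alpha(1-z)^{-1/2})$. For every $j\ge1$,

$$S_n\ge e^{-\alpha}\frac{\alpha^{2j}}{(2j)!}\binom{n+j-1}{j-1}\ge\frac{e^{-\alpha}(\alpha^2n)^j}{n\,(2j)!\,j!}.$$

Choose $j=\lceil\frac12(\pi^2n)^{1/3}\rceil$. By Stirling's formula,

$$\log S_n\ge j\log\frac{e^3\alpha^2n}{4j^3}-O(\log n)=\tfrac32(\pi^2n)^{1/3}-O(\log n).\qquad∎$$
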